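\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\overline{u}}
\newcommand{\vb}{\overline{v}}
\newcommand{\nrps}{\texttt{NR-PushSum}}

\title{Average Consensus Over Noisy Directed Links:
A Corrected Theorem With a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that average their data over one-way links must cope with both
an unbalanced network and channel noise. The \nrps{} algorithm of
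Khatana and Salapaka is designed for this setting. Their main theorem
places the limit of every agent's estimate in a prescribed interval
around the average. That theorem is false as stated: on a network of
two agents, for every permitted choice of weights, there are initial
values for which it fails under every noise realization. We prove a
corrected theorem. Under the original hypotheses the limits exist and
obey a bound with one extra term, which measures incomplete mixing. The
intended interval is recovered when this term is small, and on two
agents this condition is necessary up to a constant factor. The proof
consists of one seminorm inequality and one induction, and uses no
outside theorem. The same estimate gives exact average consensus, with
or without noise, for suitable weights whose mixing gains are not
summable.
\\\\
\textit{keywords}: Average consensus, push sum, bounded noise,
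directed graphs, summable gains, counterexample.
\end{abstract}

\section{Introduction}
Computing an average is a basic step in distributed estimation, control
and optimization. On a directed graph the standard method is PushSum
\cite{kempe}, in which each agent takes the ratio of two linear
iterations. The method relies on the conservation of two sums, and
additive channel noise destroys this conservation. Khatana and Salapaka
\cite{KS} proposed the \nrps{} algorithm as a remedy. It damps incoming
messages by a gain $\beta(k)$ and re-injects the initial values with a
weight $\theta(k)$. Their main result, \cite[Theorem~4]{KS}, asserts
that with certain summable weights every estimate converges to within a
prescribed tolerance of the average, and it is presented as a guarantee
of exact agreement.\footnote{All statement numbers refer to the arXiv
version \cite{KS}. The abstract of the journal version \cite{KSj} also
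announces almost sure consensus. We have not examined its full text.}

The related literature falls into three groups. (i) Stochastic
approximation schemes \cite{huang,kar,li} suppress zero-mean noise by
decreasing gains whose sum diverges. It is well known that agreement
requires such a divergence \cite{li,shi}, and our counterexample is an
instance of this principle. (ii) Robust gradient tracking methods
\cite{pu,wb} combine damped column-stochastic mixing with accumulated
inputs. Their analysis treats the network mean and the deviation from
it separately, measuring the deviation in a norm for which the mixing
step is a contraction. We follow this plan. (iii) The closest analysis
known to us is that of Wang, Wang and Cao \cite[Lemma~3]{wwc}. They
estimate a Perron vector under bounded noise by a row-stochastic
counterpart of the \nrps{} recursion. They use a transformed Euclidean
norm taken from earlier work and require non-summable gains, so their
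result does not cover the weights of \cite{KS}.

Two questions therefore arise:
\begin{itemize}
\item[1.] What does \nrps{} achieve with the summable weights of
\cite{KS}?
\item[2.] How little machinery is needed to prove it?
\end{itemize}
Our answers are the following.
\begin{itemize}
\item[1)] Theorem~4 of \cite{KS} is false
(Theorem~\ref{thm:counter}). Accordingly, we do \emph{not} prove it as
printed.
\item[2)] Under the same hypotheses, it holds after the tolerance is
corrected by an explicit mixing term and the endpoints are adjusted for
the sign of the average (Theorem~\ref{thm:main}). Weights from the
family of \cite{KS} that mix for long enough attain the original
tolerance (Corollary~\ref{cor:design}).
\item[3)] The proof is short and self-contained. The argument in
\cite{KS} uses products of time-varying matrices, Wolfowitz's theorem
\cite{wolf}, two lemmas on the denominators, and a splitting of each
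series into a head and a tail. Here a single scalar recursion replaces
these steps (Theorem~\ref{thm:est}). No spectral theory or probability
is used, and the constants are explicit.
\item[4)] With non-summable gains, the same recursion yields the
noiseless conclusions of \cite{KS} and exact average consensus under
noise (Corollaries~\ref{cor:clean} and~\ref{cor:exact}).
\end{itemize}
Our seminorm combines two classical devices: Doeblin's minorization
(see \cite{seneta}), and summing a norm along an orbit to turn an
$n$-step contraction into a one-step contraction.

Section~\ref{sec:def} fixes the model, and Section~\ref{sec:alg}
recalls the algorithm and the assertion made about it.
Section~\ref{sec:conv} proves the positive results.
Section~\ref{sec:case} gives the counterexample, and
Section~\ref{sec:end} concludes.

\section{Definitions, Notations and Problem Description}\label{sec:def}
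\subsection{Definitions and notations}
\begin{definition}(Strongly Connected Graph)
A directed graph is strongly connected when every node can be reached
from every other node along directed edges.
\end{definition}

\begin{definition}(Column Stochastic Matrix)
A square matrix is column stochastic when its entries are nonnegative
and each column sums to one.
\end{definition}

We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and
$\vb=\one^\top v/n$ for the mean of $v\in\mathbb{R}^n$. Inequalities
and absolute values of vectors are entrywise. By the triangle
inequality, a nonnegative matrix $A$ whose columns all sum to $c$
satisfies
\begin{align}\label{eq:l1}
\|Av\|_1\le c\,\|v\|_1 .
\end{align}

\subsection{Setup}
There are $n\ge2$ agents at the nodes of a directed graph. Agent $i$
holds $u_i\in\mathbb{R}$ and seeks the average $\ub$. Vector-valued
data are covered by applying the results to each coordinate. The weight
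matrix $\p=[p_{ij}]$ has $p_{ij}>0$ if $i=j$ or $j$ transmits to $i$,
and $p_{ij}=0$ otherwise.

\begin{assump}\label{as:graph}
The graph is strongly connected and $\p$ is column stochastic.
\end{assump}

\begin{assump}\label{as:noise}
At every time $k\ge0$, each transmitted number is received with an
additive error of magnitude at most $\delta$.
\end{assump}

This is the model of \cite{KS}, where the noise bound is stated for
$k\ge1$ and used for $k\ge0$. All our results hold for every noise
sequence satisfying Assumption~\ref{as:noise}. They therefore hold
almost surely for random noise that satisfies it almost surely.

\section{The NR-PushSum Algorithm on Noisy Directed
Networks}\label{sec:alg}
Let $\M(k):=(1-\beta(k))\I+\beta(k)\p$. Starting from $\x(0)=u$ and
$\y(0)=\one$, the algorithm \cite[(17)--(19), (28)]{KS} is
\begin{align}
\x(k+1)&=\M(k)\x(k)+\theta(k)\x(0)+\beta(k)\eta_x(k),\label{eq:x}\\
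\y(k+1)&=\M(k)\y(k)+\theta(k)\y(0)+\beta(k)\eta_y(k),\label{eq:y}
\end{align}
and the estimate of agent $i$ is $z_i(k)=x_i(k)/y_i(k)$. The $i$th
entry of $\eta_x(k)$ or $\eta_y(k)$ is the total error on the at most
$n-1$ links entering $i$. Hence
\begin{align*}
\|\eta_x(k)\|_\infty,\ \|\eta_y(k)\|_\infty\le\Delta:=(n-1)\delta .
\end{align*}
The total gain and the total injected weight are
\begin{align*}
B(k):=\sum_{s<k}\beta(s),\qquad S(k):=1+\sum_{s<k}\theta(s).
\end{align*}
The argument $\infty$ will denote a limit as $k\to\infty$. Our basic
estimate needs only the following condition on the weights.

\begin{assump}\label{as:w}
For all $k\ge0$, $0\le\beta(k)<1$ and $\theta(k)\ge\Delta\beta(k)$.
\end{assump}

The weights in \cite[Theorem~4]{KS} are more special.

\begin{definition}(Admissible Weights)\label{def:adm}
Let $\delta>0$ and $0<\mu<1$. The weights are $\mu$-admissible if:
\begin{itemize}
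\item[i)] $\beta(k)\in[0,1)$ for all $k$, and
$ak^{-q}\le\beta(k)\le bk^{-q}$ for $k\ge K_\beta$, where
$K_\beta\ge1$, $q>1$ and $0\le a\le b$;
\item[ii)] $\theta(0)=n\delta B(\infty)/\mu$ and
\begin{align*}
\theta(k)=\begin{cases}
d_1n\delta\beta(k), & 1\le k\le K_\theta,\\
d_2n\delta bk^{-q}, & k>K_\theta,
\end{cases}
\end{align*}
where $d_1,d_2\ge1$, $K_\theta\ge K_\beta$ and
$d_2n\delta b\le K_\theta^q$.
\end{itemize}
\end{definition}

Admissible weights are summable. They satisfy
$\theta(k)\ge n\delta\beta(k)$ for all $k$, and hence
Assumption~\ref{as:w}. Moreover,
\begin{align}
\Delta B(\infty)&=\left(1-\tfrac1n\right)\mu\,\theta(0)
\le\left(1-\tfrac1n\right)\mu\,S(\infty),\label{eq:budget}\\
\rho&:=\textstyle\prod_{k\ge0}(1-\beta(k))>0,\label{eq:rho}
\end{align}
the latter because $\beta$ is summable and each $\beta(k)<1$.

Theorem~4 of \cite{KS} asserts that, under Assumptions~\ref{as:graph}
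and~\ref{as:noise}, $\mu$-admissible weights give almost surely
\begin{align}\label{eq:claim}
\frac{\ub-\mu}{1+\mu}\le z_i(\infty)\le\frac{\ub+\mu}{1-\mu}
\qquad\text{for all } i\in[n].
\end{align}

\begin{remark}\label{rem:read}
The restriction $\mu<1$ is implicit in the denominator $1-\mu$. The
interval in \eqref{eq:claim} is empty when $\ub<-1$, so its endpoints
must also depend on the sign of $\ub$. Our counterexample uses neither
point. Finally, \cite{KS} can be read as requiring
$\theta(0)=d_1n\delta\beta(0)$ as well, which fixes
$d_1=B(\infty)/(\mu\beta(0))$. Everything below holds under either
reading.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
We first prove one estimate that is valid at all times. The noiseless
and noisy results are then read off from it.

\subsection{An estimate at every time-instant}
Let $\kappa$ be the smallest entry of $\p^n$. Any node can be reached
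from any other in fewer than $n$ steps, and $\p$ has a positive
diagonal, so $\kappa>0$. Since $\one^\top(\p-\I)=0$, there is a real
$w\ne0$ with $\p w=w$. Then $\p|w|\ge|w|$, and the two sides have the
same sum, so they are equal. Thus $\pi:=|w|/\|w\|_1$ satisfies
$\p\pi=\pi$, $\one^\top\pi=1$ and $\pi=\p^n\pi\ge\kappa\one$.

Define a seminorm $D$ on $\mathbb{R}^n$ by
\begin{align*}
v^\circ:=v-n\vb\,\pi,\qquad
D(v):=\sum_{t=0}^{n-1}\|\p^tv^\circ\|_1 .
\end{align*}

\begin{lemma}\label{lem:D}
Under Assumption~\ref{as:graph}, for all $v\in\mathbb{R}^n$ and
$i\in[n]$,
\begin{gather}
n\kappa\left|\frac{v_i}{n\pi_i}-\vb\right|
\le D(v)\le2n^2\|v\|_\infty,\label{eq:compare}\\
D(\p v)\le(1-\kappa)D(v).\label{eq:contract}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:l1}, $\|v^\circ\|_1\le D(v)\le n\|v^\circ\|_1$. This gives
\eqref{eq:compare}, since its left side equals
$\kappa|v_i^\circ|/\pi_i\le\|v^\circ\|_1$, and
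$\|v^\circ\|_1\le2n\|v\|_\infty$.

As $\one^\top v^\circ=0$, we have
$\p^nv^\circ=(\p^n-\kappa\one\one^\top)v^\circ$. The matrix on the
right is nonnegative with column sums $1-n\kappa$. Using
$(\p v)^\circ=\p v^\circ$ and \eqref{eq:l1},
\begin{align*}
D(v)-D(\p v)&=\|v^\circ\|_1-\|\p^nv^\circ\|_1\\
&\ge n\kappa\|v^\circ\|_1\ge\kappa D(v).\qedhere
\end{align*}
\end{proof}

Fix any $\gamma\in(0,1]$ such that $D(\p v)\le(1-\gamma)D(v)$ for all
$v$. By \eqref{eq:contract}, $\gamma=\kappa$ always qualifies. Define
\begin{align}\label{eq:R}
R(0):=1,\quad R(k+1):=(1-\gamma\beta(k))R(k)+\theta(k).
\end{align}
Then $0<R(k)\le S(k)$. One may think of $R(k)$ as the part of the
injected weight $S(k)$ that has not yet been mixed. Put
\begin{align*}
U:=1+\max\{1,\|u\|_\infty\},\qquad C:=2nU/\kappa .
\end{align*}

\begin{theorem}\label{thm:est}
Under Assumptions~\ref{as:graph}--\ref{as:w}, for all $k\ge0$ and
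$i\in[n]$ we have $y_i(k)\ge\prod_{s<k}(1-\beta(s))>0$ and
\begin{align}\label{eq:est}
\left|\frac{x_i(k)}{n\pi_iS(k)}-\ub\right|\le r(k),\quad
\left|\frac{y_i(k)}{n\pi_iS(k)}-1\right|\le r(k),
\end{align}
where $r(k):=\big(\Delta B(k)+CR(k)\big)/S(k)$.
\end{theorem}
\begin{proof}
Let $v$ stand for $\x$ or $\y$, and $\eta$ for the corresponding noise.
Then $v(k+1)=\M(k)v(k)+f(k)$, where
$f(k):=\theta(k)v(0)+\beta(k)\eta(k)$. By Assumption~\ref{as:w},
$\|\beta(k)\eta(k)\|_\infty\le\theta(k)$. Hence
$\|f(k)\|_\infty\le U\theta(k)$, and $f(k)\ge0$ when $v=\y$. The lower
bound on $y_i(k)$ follows by induction, because
$\M(k)\ge(1-\beta(k))\I$ entrywise.

The matrix $\M(k)$ preserves means, so
\begin{align}\label{eq:mean}
|\vb(k)-S(k)\vb(0)|\le\Delta B(k).
\end{align}
The triangle inequality for $D$ and \eqref{eq:compare} give
\begin{align*}
D(v(k+1))\le(1-\gamma\beta(k))D(v(k))+2n^2U\theta(k),
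\end{align*}
and $D(v(0))\le2n^2U$. By induction from \eqref{eq:R},
$D(v(k))\le2n^2UR(k)$. Thus, by \eqref{eq:compare},
\begin{align}\label{eq:dev}
\left|\frac{v_i(k)}{n\pi_i}-\vb(k)\right|\le CR(k).
\end{align}
Add \eqref{eq:mean} and \eqref{eq:dev}, and divide by $S(k)$.
\end{proof}

The factor $n\pi_iS(k)$ cancels in the ratio, so
$z_i(k)=(\ub+e)/(1+e')$ for some $|e|,|e'|\le r(k)$. In particular,
\begin{align}\label{eq:err}
|z_i(k)-\ub|\le2(1+|\ub|)\,r(k)\quad\text{if } r(k)\le\tfrac12 .
\end{align}

\subsection{Noiseless communication channels}
The conclusions of \cite[Theorems~2 and~3]{KS} hold under the following
conditions on $\beta$. Section~\ref{sec:case} shows that they fail for
summable $\beta$.

\begin{corollary}\label{cor:clean}
Let Assumptions~\ref{as:graph}--\ref{as:w} hold with $\delta=0$, and
let $\theta$ be summable. If $B(\infty)=\infty$, then $z_i(k)\to\ub$
for all $i$. If $\beta(k)\ge\beta_0>0$ for all $k$, then with
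$\lambda:=1-\gamma\beta_0$ there is a constant $C_1$ such that, for all
$i$ and $k$,
\begin{align*}
|z_i(k)-\ub|\le
C_1\Big[\lambda^k+\sum_{s<k}\theta(s)\lambda^{k-1-s}\Big].
\end{align*}
In the latter case, geometric decay of $\theta$ gives geometric
convergence.
\end{corollary}
\begin{proof}
Here $r(k)\le CR(k)$, and \eqref{eq:R} gives
\begin{align*}
R(k)=\prod_{t<k}(1-\gamma\beta(t))
+\sum_{s<k}\theta(s)\prod_{s<t<k}(1-\gamma\beta(t)).
\end{align*}
If $B(\infty)=\infty$, each product tends to zero. So $R(k)\to0$ by
dominated convergence, and \eqref{eq:err} applies for large $k$. If
$\beta\ge\beta_0$, then $R(k)$ is at most the bracket in the statement.
The bracket is positive, so the finitely many $k$ with $r(k)>1/2$ are
absorbed into $C_1$.
\end{proof}

\subsection{Noisy communication channels}
The next result is the corrected form of \cite[Theorem~4]{KS}.

\begin{theorem}\label{thm:main}
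Let Assumptions~\ref{as:graph} and~\ref{as:noise} hold, and let the
weights be $\mu$-admissible. Then the limits $z_i(\infty)$ and
$\eps:=R(\infty)/S(\infty)$ exist, and for every $i\in[n]$,
\begin{align}\label{eq:main}
z_i(\infty)=\frac{\ub+e_i}{1+e_i'},\qquad
|e_i|,|e_i'|\le\left(1-\tfrac1n\right)\mu+C\eps .
\end{align}
If in addition
\begin{align}\label{eq:cond}
C\eps\le\mu/n,
\end{align}
then
\begin{align}\label{eq:interval}
\min_{\pm}\frac{\ub-\mu}{1\pm\mu}\le z_i(\infty)
\le\max_{\pm}\frac{\ub+\mu}{1\pm\mu}.
\end{align}
For $\ub\ge\mu$, this is exactly \eqref{eq:claim}.
\end{theorem}
\begin{proof}
Take $v$ and $f$ as in the proof of Theorem~\ref{thm:est}. Since
$\theta$ is summable, so is $\|f(k)\|_1$. Hence $v(k)$ is bounded, by
\eqref{eq:l1}. Its increments $\beta(k)(\p-\I)v(k)+f(k)$ are then
absolutely summable, so $v(k)$ converges. Likewise $R(k)$ is bounded by
$S(\infty)$ and has absolutely summable increments. As
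$y_i(\infty)\ge\rho>0$, the ratio $z_i(k)$ converges.

Letting $k\to\infty$ in \eqref{eq:est} and using \eqref{eq:budget}
gives \eqref{eq:main}. Under \eqref{eq:cond} we have
$|e_i|,|e_i'|\le\mu<1$, which gives \eqref{eq:interval}.
\end{proof}

Condition \eqref{eq:cond} can be met without leaving the admissible
family.

\begin{corollary}\label{cor:design}
In Theorem~\ref{thm:main}, put $c:=d_1n\delta$,
$H:=\sum_{k=1}^{K_\theta}\beta(k)$ and
$T:=\sum_{k>K_\theta}\theta(k)$. Then \eqref{eq:cond}, and hence
\eqref{eq:interval}, holds whenever
\begin{align*}
H\ge\frac{nC}{\mu}\left(\frac2\gamma+\frac Tc\right).
\end{align*}
\end{corollary}
\begin{proof}
For $1\le k\le K_\theta$, the step \eqref{eq:R} multiplies
$R(k)-c/\gamma$ by $1-\gamma\beta(k)$. Each later step increases $R$ by
at most $\theta(k)$. So
$R(\infty)\le R(1)\exp(-\gamma H)+c/\gamma+T$. Since
$S(\infty)\ge\max\{R(1),cH\}$ and $\exp(-\gamma H)\le1/(\gamma H)$, we
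get $\eps\le(2/\gamma+T/c)/H$.
\end{proof}

\begin{remark}
For an explicit choice, take an integer
\begin{align*}
K\ge\max\big\{\sqrt{n\delta},\ 1+6nC/(\gamma\mu)\big\}.
\end{align*}
Let $\beta(k)=1/2$ for $k<K$ and $\beta(k)=k^{-2}$ for $k\ge K$. Use
$K_\beta=K_\theta=K$, $q=2$, $a=b=d_2=1$ and any $d_1\ge1$. Then
$H\ge(K-1)/2$ and $T/c\le1/K\le1/\gamma$, so
Corollary~\ref{cor:design} applies. The simulations in \cite{KS} also
hold $\beta$ constant for hundreds of steps, which is consistent with
the small errors reported there.
\end{remark}

Exact agreement under noise is obtained by giving up summability. The
idea of letting the injected weight outgrow the total gain is also used
in \cite[Lemma~3]{wwc}.

\begin{corollary}\label{cor:exact}
Let Assumptions~\ref{as:graph} and~\ref{as:noise} hold. Let
$\beta(k)\in[0,1)$ with $B(\infty)=\infty$, and set
$\theta(k)=\beta(k)(\Delta+B(k+1))$. Then
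$z_i(k)=\ub+O(1/B(k))$ as $k\to\infty$, for every $i$ and uniformly
over the noise.
\end{corollary}
\begin{proof}
Assumption~\ref{as:w} holds. Since $B$ is nondecreasing, induction in
\eqref{eq:R} gives $R(k)\le1+(\Delta+B(k))/\gamma$. Also
$\theta(s)\ge(B(s+1)^2-B(s)^2)/2$, so $S(k)\ge B(k)^2/2$. Thus
$r(k)=O(1/B(k))$, and \eqref{eq:err} applies.
\end{proof}

The price in Corollary~\ref{cor:exact} is that $S(k)\to\infty$, so the
transmitted signals are unbounded.

\section{A Two-Agent Case Study}\label{sec:case}
We now show that the term $C\eps$ in \eqref{eq:main} cannot be dropped.
Let $n=2$ and $\p=\frac12\one\one^\top$, which is the equal-neighbor
rule of \cite{KS} for two agents. Here $\kappa=1/2$ and
$\Delta=\delta$. Since $D(\p v)=0$ for all $v$, we take $\gamma=1$.

\subsection{Failure of the original statement}
\begin{theorem}\label{thm:counter}
On this network, fix any $\mu\in(0,1)$ and any $\mu$-admissible
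weights, and let $u=(1-2/\rho,\ 1+2/\rho)^\top$. For every noise
sequence satisfying Assumption~\ref{as:noise},
\begin{align*}
z_1(\infty)<0<z_2(\infty).
\end{align*}
Thus the agents do not reach agreement, and \eqref{eq:claim} fails.
\end{theorem}
\begin{proof}
First let $u$ be arbitrary. The matrix $\M(k)$ fixes $\one$ and
multiplies $u-\ub\one$ by $1-\beta(k)$. Without noise, therefore,
\begin{align}\label{eq:two}
\x(k)=S(k)\ub\one+R(k)(u-\ub\one),\quad \y(k)=S(k)\one .
\end{align}
The rows of $\M(k)$ are nonnegative and sum to one, so noise changes
each entry in \eqref{eq:two} by at most $\Delta B(k)$. The limits exist
by Theorem~\ref{thm:main}, and \eqref{eq:budget} gives
\begin{align}\label{eq:twolim}
z_i(\infty)=\frac{\ub+\eps(u_i-\ub)+g_i}{1+g_i'},\qquad
|g_i|,|g_i'|\le\frac\mu2 .
\end{align}
Induction in \eqref{eq:R} shows that
$R(k)\ge S(k)\prod_{s<k}(1-\beta(s))$, so $\eps\ge\rho$.

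For the stated $u$ we have $\ub=1$. The numerator in \eqref{eq:twolim}
is at most $-1+\mu/2$ for $i=1$ and at least $3-\mu/2$ for $i=2$. Both
denominators are positive. Finally, the lower endpoint in
\eqref{eq:claim} is $(1-\mu)/(1+\mu)>0$.
\end{proof}

The failure also occurs for small positive data. Take $u=(1,3)^\top$,
$\delta=1$, $\mu=1/10$ and $\beta(k)=(k+2)^{-2}$. Use $q=2$, $a=1/9$,
$b=K_\beta=d_2=1$, $K_\theta=2$ and $d_1=40B(\infty)$. These weights are
admissible under both readings in Remark~\ref{rem:read}. Here
$\rho=\prod_{m\ge2}(1-m^{-2})=1/2$, so for every noise sequence
\eqref{eq:twolim} gives
\begin{align*}
z_1(\infty)\le\frac{2-\frac12+\frac1{20}}{1-\frac1{20}}
=\frac{31}{19}<\frac{19}{11}=\frac{\ub-\mu}{1+\mu}.
\end{align*}

Zero noise is allowed throughout, so the noiseless results
\cite[Theorems~2 and~3]{KS} fail as well. Indeed, for summable $\beta$
and any $\theta\ge0$, \eqref{eq:two} gives
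$|z_1(k)-z_2(k)|\ge\rho|u_1-u_2|$ for all $k$. The hypothesis
$B(\infty)=\infty$ in Corollaries~\ref{cor:clean} and~\ref{cor:exact}
is therefore needed.

\begin{remark}
The error in \cite{KS} enters through its Theorem~1, which states
Wolfowitz's theorem \cite{wolf} for an infinite family of matrices.
Wolfowitz's theorem concerns finite families, and here $\M(k)\to\I$. On
the network above, $\M(k)\cdots\M(0)$ has the eigenvalues $1$ and
$\prod_{s\le k}(1-\beta(s))\ge\rho$, so it stays away from the matrices
of rank one. The geometric bound quoted in \cite{KS} from \cite{nedic}
does not apply either, because it relies on a uniform lower bound for
the positive weights.
\end{remark}

\subsection{Sharpness of the added condition}
Take zero noise and $u=(1-L,\ 1+L)^\top$ with $L\ge1$. By
\eqref{eq:two} the limits are $1\mp\eps L$. Hence \eqref{eq:claim}
holds if and only if $\eps L\le2\mu/(1+\mu)$. On the other hand,
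$C=8(L+2)\le24L$, so \eqref{eq:cond} holds whenever $\eps L\le\mu/48$.
On this family, \eqref{eq:cond} is thus necessary up to an absolute
constant factor, for all $\mu$, $L$ and admissible weights. We make no
claim that the dependence of $C$ on the graph is optimal.

\section{Conclusion}\label{sec:end}
The error of \nrps{} is controlled by two quantities: the accumulated
noise $\Delta B(k)/S(k)$ and the unmixed fraction $R(k)/S(k)$. One
seminorm and one induction suffice to show this. The main theorem of
\cite{KS} accounts only for the first quantity, and it fails because
the second does not vanish when the gains are summable. A long enough
mixing phase, chosen with bounds on the data and the network in hand,
restores the intended tolerance. Non-summable gains with growing
injected weight give the exact average under any bounded noise.

\end{document}
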